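# The Price of Asymptotic Optimality in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much finite-time regret a linear bandit policy must give up in order to become asymptotically optimal. For every consistent policy there is an asymptotically optimal one whose regret is at most $2+\epsilon$ times as large, at every horizon and on every instance in a prescribed bounded set. The constant $2$ cannot be improved. If the new policy may read only $n^{b+o(1)}$ of its first $n$ rewards, the exact constant is $1+1/b$, so discarding exploitation data has an unbounded price in general. For uniformly consistent policies, including LinUCB, the factor drops to $1+\epsilon$ and $O(\log^2 n)$ rewards suffice.

## 1 Introduction

In a stochastic linear bandit, a learner repeatedly picks an action $x_t$ from a finite set $\mathcal X\subset\mathbb R^d$ and receives a noisy reward with mean $\langle x_t,\theta\rangle$, where $\theta$ is unknown. A policy $\pi$ is judged by its regret
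$$R_n(\pi,\theta)=\mathbb E_\theta\Big[\max_{x\in\mathcal X}\sum_{t=1}^n\langle x-x_t,\theta\rangle\Big].$$
For fixed $\theta$, the best growth rate among consistent policies is $c^*(\theta)\log n$ (Graves and Lai, 1997). Optimistic algorithms can miss this rate by an arbitrary factor (Lattimore and Szepesvári, 2017), although they often do well on short horizons.

Kirschner, Lattimore, Vernade and Szepesvári (2021) attain $c^*$ with a version of information-directed sampling (IDS). Two features of their work lead to our question. First, they observe in experiments that IDS stays close to UCB before the asymptotic regime sets in. Second, their algorithm throws away the rewards of its exploitation rounds, so that its *effective horizon*, the number of rewards it reads, is only polylogarithmic in $n$. Can an asymptotically optimal policy provably stay close to UCB, or to *any* given policy, at all horizons and on all instances? Does it need the discarded rewards to do so?

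Earlier work combines asymptotic optimality with particular regret *bounds*. Tirinzoni et al. (2020), Kirschner et al. (2021) and Ren et al. (2024) add worst-case and gap-dependent guarantees, and Wagenmaker and Foster (2023) control the lower-order terms. For unstructured bandits, Lattimore (2018) also matches the usual bound for UCB up to a constant. Such results do not give a comparison with the actual regret of another policy, which may lie far below its bound.

Corralling does make comparisons with other policies, but it needs stability assumptions or loses logarithmic factors, and it incurs additive terms (Agarwal et al., 2017; Arora et al., 2021). Salomon et al. (2011) show that one cannot always match the better of two policies. Conservative bandits compare reward, rather than regret, with that of a baseline (Kazerouni et al., 2017). Sellke and Valiant (2026) prove a factor of two in a different problem, the Bayesian number of mistakes of Thompson sampling. To our knowledge, the question above has not been studied.

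**Contributions.** We determine the infimum of the factors that can be guaranteed for all action sets and all baselines in a given class.

| Baseline | Rewards read | Factor | Theorems |
|---|---|---|---|
| consistent | all | $2$ | 1, 5 |
| consistent | $n^{b+o(1)}$, $0<b<1$ | $1+1/b$ | 1, 5 |
| consistent | $n^{o(1)}$ | $\infty$ | 5 |
| uniformly consistent | $O(\log^2 n)$ | $1$ | 4 |

Since the comparison holds for each horizon and instance, the new policy inherits every worst-case, gap-dependent or Bayesian bound on the expected regret of the baseline, up to the stated factor. The results are information-theoretic, and we do not claim that our policies are efficient.

**Notation.** We use the norm $|v|=\max_{x\in\mathcal X}|\langle x,v\rangle|$. For an allocation $\alpha\in\mathbb R_{\ge0}^{\mathcal X}$, let $V(\alpha)=\sum_x\alpha(x)xx^\top$, and write $\|v\|_V^2=v^\top Vv$. The gaps are $\Delta_\theta(x)=\max_{z\in\mathcal X}\langle z-x,\theta\rangle$, and the largest gap is $\bar\Delta_\theta\le2|\theta|$. We set $\Delta_\theta(\alpha)=\sum_x\alpha(x)\Delta_\theta(x)$. If $N_t(x)$ counts the plays of $x$ in the first $t$ rounds, then $R_t=\mathbb E_\theta\Delta_\theta(N_t)$. This is nondecreasing in $t$ and continuous in $\theta$.

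### 1.1 Setting

The set $\mathcal X$ has $k$ elements and spans $\mathbb R^d$, where $d\ge2$. The parameter ranges over $\mathbb R^d$ and the noise is independent standard Gaussian. Policies may randomize and do not know the horizon. Before each reward is revealed, the policy decides whether to read it. The effective horizon $s_n$ is the number of rewards read in $n$ rounds.

A policy is *consistent* if $R_n(\pi,\theta)=o(n^p)$ for all $\theta$ and $p>0$. It is *uniformly consistent* if $\sup_{\theta\in\Theta}\mathbb E_\theta N_n(x)=o(n^p)$ for every $p>0$, every action $x$, and every compact set $\Theta$ on which $x$ is nowhere optimal.

**Asymptotic Lower Bound.** Let $\mathcal U$ be the open set of parameters with a unique optimal action $x^*=x^*(\theta)$. For $\theta\in\mathcal U$, let $\mathcal C^*(\theta)$ be the set of parameters for which some other action is at least as good as $x^*$. Define
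$$F(\alpha,\theta)=\inf_{\nu\in\mathcal C^*(\theta)}\tfrac12\|\nu-\theta\|^2_{V(\alpha)},\qquad c^*(\theta)=\inf\{\Delta_\theta(\alpha):F(\alpha,\theta)\ge1\},$$
and put $F(\cdot,\theta)=0$ for $\theta\notin\mathcal U$. Every consistent policy satisfies $\liminf R_n/\log n\ge c^*(\theta)$ on $\mathcal U$. This is the Graves–Lai bound, and it also follows from Lemma 2 below.

A policy is *asymptotically optimal* if it is consistent and $R_n/\log n\to c^*(\theta)$ for all $\theta\in\mathcal U$. For $b\in[0,1]$, let $\Pi_b$ be the class of asymptotically optimal policies for which $s_n\le n^{b+o(1)}$ almost surely under each $\theta\in\mathcal U$. Thus $\Pi_1$ contains all asymptotically optimal policies.

Changing signs and rescaling shows that
$$F(\alpha,\theta)=\inf\big\{\tfrac12\|v\|_{V(\alpha)}^2:g_\theta(v)=1\big\},\qquad g_\theta(v)=\max_{x\ne x^*}\frac{|\langle x-x^*,v\rangle|}{\Delta_\theta(x)}.\tag{1}$$
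Taking $v\perp x^*$ gives $c^*(\theta)>0$. We use three further consequences of (1).

- **(F1)** $F$ is nondecreasing, homogeneous and superadditive in $\alpha$. In particular, $\Delta_\theta(\alpha)\ge c^*(\theta)F(\alpha,\theta)$.
- **(F2)** Let $\theta_0\in\mathcal U$ and $\kappa>1$. Any $\phi,\phi'$ close enough to $\theta_0$ have the same optimal action and satisfy $\Delta_\phi\le\kappa\Delta_{\phi'}$ and $F(\cdot,\phi)\le\kappa^2F(\cdot,\phi')$.
- **(F3)** If $\alpha(x^*)\ge m$ and $F(\alpha,\theta)\ge m$, then $m|v|^2\le(1+2|\theta|)^2\|v\|^2_{V(\alpha)}$ for all $v$. This follows from $|v|\le|\langle x^*,v\rangle|+2|\theta|g_\theta(v)$.

## 2 Making a Policy Asymptotically Optimal

Fix a consistent baseline $\pi$. We interleave it with an *explorer* whose regret grows at the optimal rate. Each has its own data and its own local time, an arrangement borrowed from Kirschner et al. (2021).

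Interleaving two algorithms at a loss of a factor two is a classical idea (Fiat et al., 1991). Here, however, the baseline's share of the regret must vanish asymptotically, so we have to stop running it. We then no longer see how much regret it would have incurred. The explorer therefore advances only when a confidence set certifies that its cost is covered by a *budget* $B_t(\theta)$, which will be a multiple of $R_t(\pi,\theta)$.

The construction has parameters $b\in[0,1]$, $\epsilon,\delta\in(0,1)$ and $K,j_0\in\mathbb N$. Put $w_i=K+i^{1/4}$.

**The Explorer.** The explorer is a plug-in scheme in the spirit of Lattimore and Szepesvári (2017). Its stage $i=1,2,\dots$ has three steps, which use separate samples.

1. Bring the number of *pilot* samples of every action to $\lceil\sqrt i\rceil$. Let $\tilde\theta_i$ be their least-squares estimate.
2. Let $\alpha_i$ minimize $\Delta_{\tilde\theta_i}(\alpha)$ over $\alpha\in\{1/i,2/i,\dots,i\}^{\mathcal X}$, subject to $F(\alpha,\tilde\theta_i)\ge1$ and $\alpha(x^*(\tilde\theta_i))\ge1$. If there is no such $\alpha$, let $\alpha_i\equiv1$. Bring the numbers of *main* samples to $M_i=\lceil\sum_{l\le i}\alpha_l\rceil$. Let $\hat\theta_i$ be their least-squares estimate and $\hat x_i$ a best action for $\hat\theta_i$.
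3. Let $m_i=\min\{i,F(M_i,\hat\theta_i)\}$. *Exploit* by playing $\hat x_i$ for $T_i=\lfloor\delta i^{-d-2}e^{m_i}\rfloor$ rounds. Read the first $S_i=\lfloor T_i^b\rfloor$ rewards, or none if $b=0$, and call their mean $\bar y_i$.

Steps 1 and 2 of the first $i$ stages take at most $2ki^2$ rounds. Let $G_i(\theta)$ be their expected regret, which is continuous in $\theta$, and put $G_0=0$. The confidence set $D_i$ consists of all $\phi\in\mathbb R^d$ with
$$\max_{l\le i}\sqrt l\,|\tilde\theta_l-\phi|^2\le w_i,\qquad\|\hat\theta_i-\phi\|^2_{V(M_i)}\le w_i,\qquad S_i\big(\bar y_i-\langle\hat x_i,\phi\rangle\big)^2\le w_i.\tag{2}$$
Here and below, a term based on no samples is zero.

**The Audited Baseline.** In block $j\ge j_0$, we advance $\pi$ to local time $t_j=\lceil e^j\rceil$, where its counts are $N_{t_j}$. We then bring the number of *audit* samples of each action to $A_j(x)=\lfloor\epsilon N_{t_j}(x)\rfloor$. These samples are hidden from $\pi$, and their means are $\hat\mu_j(x)$. Auditing costs at most an $\epsilon$-fraction of the baseline's regret, whatever the parameter.

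The *profile* $\sigma_j$ lists the number of binary digits of each $N_{t_j}(x)$, where zero has no digits. There are at most $(5j)^k$ profiles. Count vectors with the same profile agree within a factor two in each coordinate. Let $p_j(\sigma,\phi)$ be the probability of profile $\sigma$ under the parameter $\phi$. The confidence set $C_j$ consists of all $\phi$ with
$$|\phi|\le j^{1/4},\qquad\sum_xA_j(x)\big(\hat\mu_j(x)-\langle x,\phi\rangle\big)^2\le w_j,\qquad p_j(\sigma_j,\phi)\ge e^{-w_j}.\tag{3}$$
The last condition deals with the rare runs on which the baseline gets stuck on a bad action.

**The Master.** The budget $B_t(\phi)\ge0$ is assumed to be nondecreasing in $t$ and upper semicontinuous in $\phi$.

> **Algorithm 1.** Run block $j_0$ and set $j=j_0$, $i=0$. Repeat the following, where $t$ is the total number of rounds played so far.
>
> 1. Say that a set *clears* if $G_{i+1}(\phi)\le B_t(\phi)$ for all its elements $\phi$. The empty set clears.
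> 2. If $i\ge1$ and $D_i$ clears, or if $i<j$ and $C_j$ clears, run stage $i+1$ and increase $i$.
> 3. Otherwise, run block $j+1$ and increase $j$.

The test is measurable: once the discrete data are fixed, failure to clear is the projection of a $\sigma$-compact set.

### 2.1 Regret Bounds

**Theorem 1 (Arbitrary baselines).** *Let $\pi$ be consistent, $b\in(0,1]$ and $\epsilon,L>0$. There is a policy $\pi'\in\Pi_b$ such that*
$$R_n(\pi',\theta)\le\Big(1+\frac1b+\epsilon\Big)R_n(\pi,\theta)\qquad\text{for all }n\ge1\text{ and }|\theta|\le L.$$
*For $|\theta|>L$, the same holds up to an additive constant that depends on $\theta$ but not on $n$.*

The bound includes instances with tied optimal actions, and no rate of consistency is assumed. The proof has two ingredients, both established in Appendix A.

We state them for a fixed $\theta_0\in\mathcal U$, with $x^*=x^*(\theta_0)$ and $c^*=c^*(\theta_0)$. A claim that holds *locally* has two readings, and we prove both. In the *pointwise reading*, $\pi$ is consistent and the claim concerns $\theta=\theta_0$. In the *uniform reading*, $\pi$ is uniformly consistent and the claim holds for all $\theta$ in a neighbourhood of $\theta_0$, with common constants.

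The first ingredient describes how far the Graves–Lai bound extends from $\theta_0$ to nearby parameters at a given horizon.

**Lemma 2 (Local lower bound).** *For $\gamma\in(0,1)$ there are $a,r>0$ such that the following hold for all large $t$.*

*(a) Locally, with $\mathbb P_\theta$-probability at least $1-t^{-a}$, the counts of $\pi$ satisfy $N_t(x^*)\ge t/2$ and $F(N_t,\theta_0)\ge(1-\gamma)\log t$.*

*(b) $R_t(\pi,\phi)\ge(1-\gamma)^2c^*\log t$ whenever $|\phi-\theta_0|\le r$ and $t\langle x^*,\phi-\theta_0\rangle^2\le1$. If $\pi$ is uniformly consistent, the last condition is not needed.*

Part (b) explains the role of exploitation data. To certify regret $c^*\log t$ for the baseline, we use the mean of $x^*$ to accuracy $t^{-1/2}$. With $n^b$ rewards, this certifies only $bc^*\log n$.

For $\gamma,r\in(0,1)$, define
$$\mathcal K_i(\theta)=\big\{\phi:|\phi-\theta|\le r,\ \langle x^*,\phi-\theta\rangle^2\le e^{-b(1-\gamma)i}\big\}.$$
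Call the budget *sufficient at $\theta_0$* if, for some $\gamma$ and $r$, locally and for all large $i$,
$$B_t(\phi)\ge(1+\gamma)c^*\cdot(i+1)\qquad\text{for all }t\ge e^{(1-\gamma)i}\text{ and }\phi\in\mathcal K_i(\theta).\tag{4}$$

**Proposition 3.** *Given $\pi,b,\epsilon,L$, one can choose $\delta,K,j_0$ so that the policy $\pi'$ of Algorithm 1 has the following properties for every budget.*

*(a) $R_n(\pi',\theta)\le(1+2\epsilon)R_n(\pi,\theta)+B_n(\theta)$ for all $n$ and $|\theta|\le L$. For any other $\theta$, this holds up to an additive constant.*

*(b) Suppose the budget is sufficient at $\theta_0$. For each $\zeta>0$, locally and for all large $n$, we have $R_n(\pi',\theta)\le(1+\zeta)c^*\log n$. Moreover, $\mathbb P_{\theta_0}$-almost surely, $s_n\le n^{b+o(1)}$, and $s_n=O(\log^2n)$ if $b=0$.*

**Proof of Theorem 1.** Take $B_t=(1/b+\epsilon)R_t(\pi,\cdot)$ and use the pointwise reading. Choose $\gamma$ with $(1+b\epsilon)(1-\gamma)^3>1+\gamma$. Given $\theta_0\in\mathcal U$, take $r<1$ from Lemma 2.

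For $t$ and $\phi$ as in (4), Lemma 2(b) applies at the horizon $\tau=\lfloor e^{b(1-\gamma)i}\rfloor\le t$. Hence
$$B_t(\phi)\ge(1/b+\epsilon)R_\tau(\pi,\phi)\ge(1+b\epsilon)(1-\gamma)^3c^*i-O(1),$$
and the budget is sufficient. Proposition 3(a) gives the factor $1+1/b+3\epsilon$ and shows that $\pi'$ is consistent. Part (b) then gives $\pi'\in\Pi_b$. Rescaling $\epsilon$ finishes the proof. ∎

### 2.2 Uniformly Consistent Baselines

**Theorem 4.** *Let $\pi$ be uniformly consistent and $\epsilon,L>0$. There is an asymptotically optimal policy $\pi'$ such that*
$$R_n(\pi',\theta)\le(1+\epsilon)R_n(\pi,\theta)\qquad\text{for all }n\ge1\text{ and }|\theta|\le L,$$
*and $s_n=O(\log^2n)$ almost surely under each $\theta\in\mathcal U$.*

For such baselines, Algorithm 1 loses a constant factor only during the handover to the explorer. We construct several handovers that never overlap and pick one at random, as in the shifting technique of Hochbaum and Maass (1985).

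**Proof.** Use $b=0$ and the uniform reading. Let $J=\lceil1/\epsilon\rceil$ and $H_0\equiv0$. For $m=1,\dots,J$, let $\pi_m$ be Algorithm 1 with budget
$$B_t(\phi)=2R_t(\pi,\phi)\,\mathbf 1\{t>H_{m-1}(\phi)\},$$
and define, with $\sup\emptyset=0$,
$$H_m(\theta)=\max\Big\{H_{m-1}(\theta),\ \sup\{n:R_n(\pi_m,\theta)>(1+\epsilon)R_n(\pi,\theta)\}\Big\}.$$
Each $H_m$ is lower semicontinuous with values in $\{0,1,\dots,\infty\}$, so the budgets are upper semicontinuous.

We show by induction that $H_m$ is bounded near every $\theta_0\in\mathcal U$. If this holds for $H_{m-1}$, then Lemma 2(b) shows that the budget of $\pi_m$ is sufficient, for any $\gamma$ with $2(1-\gamma)^3>1+\gamma$ and small enough $r$. Proposition 3(b) and Lemma 2(b) now give $R_n(\pi_m,\theta)\le(1+\epsilon)R_n(\pi,\theta)$ for all large $n$, uniformly near $\theta_0$. This completes the induction. By Proposition 3, each $\pi_m$ is also asymptotically optimal with $s_n=O(\log^2n)$.

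For $|\theta|\le L$, Proposition 3(a) and the definition of $H_m$ yield
$$R_n(\pi_m,\theta)\le\Big(1+2\epsilon+2\cdot\mathbf 1\{H_{m-1}(\theta)<n\le H_m(\theta)\}\Big)R_n(\pi,\theta).$$
For each pair $(n,\theta)$, at most one of the $J$ indicators is nonzero. Let $\pi'$ draw $m$ uniformly and run $\pi_m$. Its factor is at most $1+2\epsilon+2/J\le1+4\epsilon$, and we rescale $\epsilon$. ∎

**LinUCB.** Consider LinUCB with $V_t=I+V(N_{t-1})$ and radius $\rho_t=\sqrt{4\log t+\log\det V_t}+1$. On a compact parameter set, $\rho_t\ge\sqrt{3\log t+\log\det V_t}+\|\theta\|_2$ for all large $t$. By Theorem 2 of Abbasi-Yadkori et al. (2011), the confidence set then fails with probability at most $t^{-3/2}$. When it holds, $x$ is played only if $N_{t-1}(x)\Delta_\theta(x)^2\le4\rho_t^2$.

So LinUCB is uniformly consistent. By Theorem 4, on any given bounded set of instances, some asymptotically optimal policy never exceeds its regret by more than one percent.

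## 3 A Matching Lower Bound

**Theorem 5.** *Let $b\in(0,1]$ and $0<\rho<1+1/b$. There are five actions in $\mathbb R^3$ and a policy $\pi$, with regret $O(\log n)$ on every instance, for which no $\pi'\in\Pi_b$ and no constant $C$ satisfy*
$$R_n(\pi',\theta)\le\rho R_n(\pi,\theta)+C\qquad\text{for all }n\ge1\text{ and }|\theta|\le2.\tag{5}$$

Since $\Pi_0\subset\Pi_b$ for all $b>0$, no finite factor can be guaranteed within $\Pi_0$.

**The Example.** For small $h\in(0,1/10)$, let $W=2/h^2$ and
$$x_0=(1,0,0),\qquad z=(1-h^3,h^2,0),\qquad x_1=(h,1,0),\qquad x_\pm=(0,1,\pm1).$$
At $\theta_0=(1,0,0)$ the gaps are $0$, $h^3$, $1-h$ and $1$. The first three actions are a version of the "end of optimism" example (Soare et al., 2014; Lattimore and Szepesvári, 2017), in which the cheapest way to rule out $z$ is to play $x_1$. The pair $x_\pm$ does the same job at slightly higher cost, and it also measures the third coordinate.

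Asymptotic optimality forces the use of $x_1$. Our baseline uses $x_\pm$, and on a sequence of instances approaching $\theta_0$ it then stops exploring for a long time. This is in the spirit of Hodges' superefficient estimator. A competitor ends up paying for both $x_1$ and $x_\pm$. Define
$$u_l=le^{-l/2},\qquad\theta_l=(1+u_l,0,0),\qquad\nu_l=(1+u_l,0,2),\qquad n_l=\lceil e^{2Wl}\rceil.$$

**Lemma 6.** *There is a policy $\pi$ with regret $O(\log n)$ on every instance such that, as $l\to\infty$,*
$$R_{n_l}(\pi,\theta_l)\le\Big(\frac W{(1-2h)^2}+1+o(1)\Big)l\qquad\text{and}\qquad R_{n_l}(\pi,\nu_l)=O(l).$$

**Proof.** Write $\theta=\theta_0+\xi$ and $\beta=h^{-2}(1-2h)^{-2}$. In epoch $i=i_0,i_0+1,\dots$, bring the number of samples of each of $x_\pm$ to $\lceil\beta i\rceil$, and then play $x_0$ for $\lceil e^i\rceil$ rounds. This gives unbiased Gaussian estimates $\hat\xi_1$, with variance at most $e^{-i}$, and $\hat\xi_2,\hat\xi_3$, with variance at most $1/(2\beta i)$. After the epoch:

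- If $\|\hat\xi\|_\infty>h^2$, raise an *alarm* and switch forever to a fresh copy of anytime UCB on five independent arms. Its regret is $O\big(\sum_{x:\Delta_\theta(x)>0}(\Delta_\theta(x)+\log n/\Delta_\theta(x))\big)$ (Lattimore and Szepesvári, 2020, Chapter 8).
- Otherwise, if $|\hat\xi_1-u_i|\le u_i/2$, *pause* by playing $x_0$ for $n_i$ further rounds.

*Logarithmic regret.* Fix $\theta$. For large $i$ we have $|\xi_1-u_i|\ge u_i$, so pause $i$ has probability at most $2e^{-i^2/8}$. The pauses therefore have finite expected total length. Only $O(\log n)$ epochs start by time $n$, so it remains to bound the plays of $x_0$ within epochs when $x_0$ is suboptimal.

In that case, either $|\xi_1|\ge2h^2$, or comparing $x_0$ with the other actions gives $\max\{|\xi_2|,|\xi_3|\}>h(1-2h^2)$. The probability of no alarm after epoch $i$ is at most $\exp(-e^ih^4/2)$ in the first case. In the second case it is at most $\exp(-\beta ih^2(1-2h)^2)=e^{-i}$. Each epoch thus contributes $O(1)$ expected plays of $x_0$.

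*Regret at $\nu_l$.* The probability of no alarm after epoch $i$ is at most $\exp(-\beta(2-h^2)^2i)$, and $\beta(2-h^2)^2>2W$. Pause $i$ and epoch $i+1$ together last $O(e^{2Wi})$ rounds. So the expected time until the alarm is bounded uniformly in $l$. All nonzero gaps lie in $[1/4,4]$, so UCB contributes $O(l)$.

*Regret at $\theta_l$.* Once $u_l\le h^2/2$, the probability of any alarm is at most $\sum_{i\ge i_0}(2e^{-e^ih^4/8}+4e^{-\beta ih^4})$. Choose $i_0$ so large that UCB contributes at most $l$ to the expected regret at time $n_l$.

Except with probability $2e^{-l^2/8}$, epoch $l+1$ does not start by time $n_l$. The regret before an alarm is then at most $2\lceil\beta l\rceil(1+u_l)$, and it is $O(l)$ in any case. Since $2\beta=W/(1-2h)^2$, the claim follows. ∎

**Proof of Theorem 5.** Take $h$ with $2W\ge1/b$, and take $\pi$ from Lemma 6. Suppose that $\pi'\in\Pi_b$ satisfies (5). For the counts of $\pi'$, put
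$$X_t=N_t(x_1)+h^4N_t(z),\qquad Y_t=N_t(x_+)+N_t(x_-).$$
Then
$$\Delta_{\theta_l}(N_t)\ge\Delta_{\theta_0}(N_t)\ge Y_t+(1-h)X_t.\tag{6}$$

*Step 1: at $\theta_0$, the count $X_t$ is large.* Put weight $W$ on $x_1$, weight $2$ on each of $x_\pm$, and let the weight on $x_0$ tend to infinity. Then $V(\alpha)^{-1}\to\operatorname{diag}(0,1/(W+4),1/4)$. Consequently
$$F(\alpha,\theta_0)=\min_{x\ne x_0}\frac{\Delta_{\theta_0}(x)^2}{2\|x-x_0\|^2_{V(\alpha)^{-1}}}$$
eventually exceeds one, and $c^*(\theta_0)\le(1-h)W+4$.

Taking $v=(0,h,0)$ in (1) gives $X_t+Y_t\ge WF(N_t,\theta_0)$. By Lemma 2(a) applied to $\pi'$, for every $\gamma>0$ we have $X_t+Y_t\ge(1-\gamma)W\log t$ with probability tending to one. Asymptotic optimality and (6) now imply
$$h\,\mathbb E_{\theta_0}Y_t\le R_t(\pi',\theta_0)-(1-h)\mathbb E_{\theta_0}[X_t+Y_t]\le(4+o(1))\log t.$$
By Markov's inequality, $Y_t>\sqrt hW\log t$ has probability at most $2\sqrt h+o(1)$. Taking $\gamma=\sqrt h$, we get
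$$\mathbb P_{\theta_0}\big(X_t\ge(1-2\sqrt h)W\log t\big)\ge1-2\sqrt h-o(1).\tag{7}$$

*Step 2: the same holds at $\theta_l$.* Let $\tau_l=\lceil e^{(1-h)l/b}\rceil\le n_l$. Since $\pi'\in\Pi_b$, we have $s_{\tau_l}\le e^{(1-h/2)l}$ with $\mathbb P_{\theta_0}$-probability tending to one.

Stop the observed history at time $\tau_l$, or just before the number of rewards read would exceed this limit. The relative entropy between its laws under $\theta_0$ and $\theta_l$ is at most $e^{(1-h/2)l}u_l^2/2$, which tends to zero. Pinsker's inequality therefore transfers (7) at time $\tau_l$ to $\theta_l$. Hence
$$\mathbb E_{\theta_l}X_{n_l}\ge\Big(\frac{(1-2\sqrt h)^2(1-h)}b-o(1)\Big)Wl.\tag{8}$$

*Step 3: at $\theta_l$, the count $Y_{n_l}$ is also large.* By (5) and Lemma 6, the regret of $\pi'$ at time $n_l$ is $O(l)$ under both $\theta_l$ and $\nu_l$. For $E=\{N_{n_l}(x_0)\ge n_l/2\}$, this gives
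$$\mathbb P_{\theta_l}(E^c)+\mathbb P_{\nu_l}(E)=O(l/n_l).$$
Only $x_\pm$ distinguish the two parameters, so the relative entropy is at most $2\mathbb E_{\theta_l}Y_{n_l}$. By the Bretagnolle–Huber inequality, the left-hand side is at least $\frac12\exp(-2\mathbb E_{\theta_l}Y_{n_l})$. Thus
$$\mathbb E_{\theta_l}Y_{n_l}\ge(1-o(1))Wl.\tag{9}$$

Combining (5), (6), (8), (9) and Lemma 6, and letting $l\to\infty$, we obtain
$$\rho\ge\frac{1+(1-h)^2(1-2\sqrt h)^2/b}{(1-2h)^{-2}+1/W}.$$
The right-hand side tends to $1+1/b$ as $h\to0$. For small enough $h$, this is a contradiction. ∎

## 4 Conclusion

The price of making a consistent policy asymptotically optimal is a factor of two in the worst case. Exploitation data is not needed to attain $c^*$, but it is needed to keep up with an arbitrary consistent policy, at the exact rate $1+1/b$. For uniformly consistent policies, the loss can be made arbitrarily small without this data.

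Algorithm 1 uses the regret function of the baseline, and its handover to the explorer may come very late. We do not know whether an efficient algorithm, such as a variant of IDS, can match Theorem 4 for LinUCB. We also do not know whether $\epsilon$ can be removed from Theorems 1 and 4. Finally, our proofs use an unconstrained parameter set. With a known polytope, $c^*$ can be discontinuous and (F2) fails.

## Appendix A Additional Proofs and Technical Lemmas

We repeatedly use the bound $\mathbb P(\chi^2_m>w)\le2^{m/2}e^{-w/4}$. The letter $a$ denotes a positive constant that may change from line to line.

### A.1 The Local Lower Bound

The argument is a quantitative form of the change of measure of Lai and Robbins (1985).

**Lemma 7.** *Suppose that the event $E$ is determined by the first $t$ rounds, and that $\|\theta-\nu\|^2_{V(N_t)}\le Q$ on $E$. For $q\in(0,1)$,*
$$\mathbb P_\theta(E)\le\Big(\mathbb P_\nu(E)\,e^{Q/(2(1-q))}\Big)^q.$$

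**Proof.** Let $\Lambda=d\mathbb P_\theta/d\mathbb P_\nu$ on histories that include all $t$ rewards, and let $p=1/(1-q)$. The Gaussian exponential martingale gives
$$\mathbb E_\nu\Big[\Lambda^p\exp\big(-\tfrac12p(p-1)\|\theta-\nu\|^2_{V(N_t)}\big)\Big]=1.$$
So $\mathbb E_\nu[\Lambda^p\mathbf 1_E]\le e^{p(p-1)Q/2}$. Now apply Hölder's inequality to $\mathbb P_\theta(E)=\mathbb E_\nu[\Lambda\mathbf 1_E]$. ∎

**Proof of Lemma 2.** (a) Let $\mathcal V$ be the set of $v\perp x^*$ such that $x^*$ is strictly suboptimal at $\theta_0+v$. We claim that there are a finite set $\mathcal V_0\subset\mathcal V$ and $\lambda<\infty$ such that
$$\alpha(x^*)\ge\lambda\ \text{ and }\ F(\alpha,\theta_0)<1-\gamma\quad\Longrightarrow\quad\min_{v\in\mathcal V_0}\|v\|^2_{V(\alpha)}<2-\gamma.\tag{10}$$

Work in the compact space $[0,\infty]^{\mathcal X}$, with $\infty\cdot0=0$. The sets $O_v=\{\alpha:\sum_x\alpha(x)\langle x,v\rangle^2<2-\gamma\}$ are open. Let $\Gamma_\lambda$ be the closure of the set of finite allocations that satisfy the left-hand side of (10).

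For $\alpha\in\bigcap_\lambda\Gamma_\lambda$, choose $\alpha_m\to\alpha$ with $\alpha_m(x^*)\to\infty$, and choose $v_m$ with $g_{\theta_0}(v_m)=1$ and $\|v_m\|^2_{V(\alpha_m)}<2-2\gamma$. Then $\langle x^*,v_m\rangle\to0$, so the $v_m$ are bounded. A limit point $v$ satisfies
$$v\perp x^*,\qquad g_{\theta_0}(v)=1,\qquad\sum_x\alpha(x)\langle x,v\rangle^2\le2-2\gamma.$$
For $s$ slightly larger than one, either $sv$ or $-sv$ lies in $\mathcal V$, and $\alpha\in O_{\pm sv}$. By compactness, finitely many of the sets $O_v$ with $v\in\mathcal V$ cover $\bigcap_\lambda\Gamma_\lambda$, and hence cover some $\Gamma_\lambda$. This proves (10).

Apply (10) to $N_t/\log t$. For large $t$, failure of the event in (a) implies either $N_t(x^*)<t/2$ or one of the events
$$E_v=\big\{N_t(x^*)\ge t/2,\ \|v\|^2_{V(N_t)}\le(2-\gamma)\log t\big\},\qquad v\in\mathcal V_0.$$
For $\theta$ in a small closed ball around $\theta_0$, the action $x^*$ is uniquely optimal at $\theta$ and suboptimal at each $\theta+v$. By Markov's inequality, locally, both $\mathbb P_\theta(N_t(x^*)<t/2)$ and $\mathbb P_{\theta+v}(E_v)$ are at most $t^{-1+o(1)}$. Lemma 7 with $q=\gamma/4$ gives $\mathbb P_\theta(E_v)\le t^{-a}$, because $(1-\gamma/2)/(1-\gamma/4)<1$. A union bound finishes (a).

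(b) Let $E=\{\Delta_{\theta_0}(N_t)<(1-\gamma)c^*\log t\}$. By (F2), it suffices to show that $\mathbb P_\phi(E)\to0$ uniformly over the stated $\phi$. For uniformly consistent $\pi$, this follows from (a) and (F1).

In general, (a) and (F1) give $\mathbb P_{\theta_0}(E)\le t^{-a}$. Let $\Delta_{\min}$ be the smallest nonzero gap at $\theta_0$. On $E$,
$$\|\phi-\theta_0\|^2_{V(N_t)}\le1+r^2c^*\log t/\Delta_{\min}.$$
Choose $r$ with $r^2c^*/\Delta_{\min}<a$ and apply Lemma 7 with $q=1/2$. ∎

### A.2 Properties of the Explorer

The counts $M_i$ depend only on the pilot samples. Therefore $Z_i=\|\hat\theta_i-\theta\|^2_{V(M_i)}$ has the $\chi^2_d$ distribution. At $\phi=\theta$, each of the $i+2$ statistics in (2) is stochastically dominated by $\chi_d^2$. Hence, for every $\theta$,
$$\mathbb P_\theta(\theta\notin D_i)\le(i+2)2^{d/2}e^{-w_i/4}.\tag{11}$$

**Lemma 8.** *(a) For every $\theta$, the expected regret of all exploitation steps together is at most $4\delta\bar\Delta_\theta$.*

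*Let $\gamma,r\in(0,1)$. For large $i$, uniformly over $\theta$ in a neighbourhood of $\theta_0$:*

*(b) $G_i(\theta)\le(1+\gamma)c^*i$ and $\mathbb P_\theta(T_i<e^{(1-\gamma)i})\le e^{-a\sqrt i}$.*

*(c) With probability at least $1-e^{-ai}$, either $D_i$ is empty, or both $T_i\ge e^{(1-\gamma)i}$ and $D_i\subset\mathcal K_i(\theta)$.*

**Proof.** (a) If $\hat x_i$ is suboptimal, then $m_i\le Z_i/2$ by the definition of $F$. Since also $m_i\le i$, we get $m_i\le1+(1-1/i)Z_i/2$. As $\mathbb E e^{(1-1/i)Z_i/2}=i^{d/2}$, the regret is at most $e\delta\bar\Delta_\theta\sum_ii^{-d/2-2}\le4\delta\bar\Delta_\theta$.

For (b) and (c) we first record three deterministic facts. Let $\kappa>1$ and fix $\alpha^*$ with $F(\alpha^*,\theta_0)\ge1$, $\alpha^*(x^*)\ge1$ and $\Delta_{\theta_0}(\alpha^*)\le\kappa c^*$. Suppose that $\tilde\theta_l$ and $\phi$ lie in the neighbourhood given by (F2). For large $l$, rounding $\kappa^2\alpha^*$ up to the grid gives a feasible allocation in step 2. So $\Delta_\phi(\alpha_l)\le\kappa^5c^*+O(1/l)$ and $F(\alpha_l,\phi)\ge\kappa^{-2}$.

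Taking $\kappa$ close to one, we obtain $r'\in(0,\min\{r,1/2\}]$ such that, for large $l$ and for $\tilde\theta_l,\phi$ within $3r'$ of $\theta_0$,
$$\Delta_\phi(\alpha_l)\le(1+\gamma/3)c^*,\qquad F(\alpha_l,\phi)\ge1-\gamma/3.\tag{12}$$

Let $|\theta-\theta_0|\le r'$, and call the estimates $\tilde\theta_l$ with $\gamma i/3\le l\le i$ *recent*. Suppose that $\hat\theta_i$ and all recent estimates are within $2r'$ of $\theta$. Then (12) and (F1) give $m_i\ge(1-\gamma/3)^2i$. For large $i$, this implies
$$\hat x_i=x^*,\qquad T_i\ge e^{(1-\gamma)i},\qquad S_i\ge4ie^{b(1-\gamma)i}\ \text{ if }b>0.\tag{13}$$

Finally, suppose that all recent estimates are within $1/2$ of some point $\phi$. The inequality in (F3) holds with $m=1$ for each pair $(\alpha_l,\tilde\theta_l)$, including the default $\alpha_l\equiv1$. Summing over the at least $i/2$ recent stages gives
$$i|v|^2\le8(1+|\phi|)^2\|v\|^2_{V(M_i)}\qquad\text{for all }v.\tag{14}$$

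(b) We have $\mathbb P_\theta(|\tilde\theta_l-\theta|>r')\le2^{d/2}e^{-r'^2\sqrt l/4}$, and always $\Delta_\theta(\alpha_l)\le kl\bar\Delta_\theta$. By (12), $G_i(\theta)\le(1+\gamma/3)c^*i+O(\sqrt i)$.

Except with probability $e^{-a\sqrt i}$, all recent estimates are within $r'$ of $\theta$. By (14) with $\phi=\theta$ and the tail bound for $Z_i$, so is $\hat\theta_i$, apart from a further event of probability at most $e^{-ai}$. Now use (13).

(c) Fix a small $\eta>0$. With probability at least $1-e^{-ai}$,
$$Z_i\le\eta i\qquad\text{and}\qquad S_i(\bar y_i-\langle\hat x_i,\theta\rangle)^2\le i.$$
Assume this, and let $\phi\in D_i$. Since $w_i/\sqrt i\to0$, all recent estimates are within $r'$ of $\phi$ for large $i$. Also $\|\phi-\theta\|^2_{V(M_i)}\le4\eta i$. By (14),
$$\max\{|\phi-\theta|,|\hat\theta_i-\theta|\}\le\sqrt{32\eta}\,\big(1+|\theta|+|\phi-\theta|\big).$$
For small enough $\eta$, both distances are at most $r'$. The recent estimates are then within $2r'$ of $\theta$, so (13) holds. The last condition in (2) gives $S_i\langle x^*,\phi-\theta\rangle^2\le4i$, and hence $\phi\in\mathcal K_i(\theta)$ if $b>0$. For $b=0$, this already follows from $|\phi-\theta|\le r<1$. ∎

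### A.3 Properties of the Audit

The audit statistic in (3), evaluated at $\theta$, is dominated by $\chi^2_k$. Counting profiles therefore gives, for $|\theta|\le j^{1/4}$,
$$\mathbb P_\theta(\theta\notin C_j)\le2^{k/2}e^{-w_j/4}+(5j)^ke^{-w_j}.\tag{15}$$
Let $\mathcal B$ be the $\sigma$-field generated by the entire run of the baseline in its local time. The next bound holds even on runs where the baseline behaves badly.

**Lemma 9.** *Let $\gamma,r\in(0,1)$. Locally and for large $j$, we have $\mathbb P_\theta\big(C_j\subset\mathcal K_j(\theta)\mid\mathcal B\big)\ge1-e^{-aj}$.*

**Proof.** Let $a_0$ be the exponent in Lemma 2(a) for $\gamma=1/2$, and fix $\eta\in(0,a_0/11)$. With conditional probability at least $1-e^{-aj}$, the audit statistic at $\theta$ is at most $\epsilon\eta j$. Assume this, let $\phi\in C_j$, and write $N=N_{t_j}$.

For large $j$, the triangle inequality gives $\|\phi-\theta\|^2_{V(A_j)}\le4\epsilon\eta j$. Since $N\le(A_j+1)/\epsilon$ and $|\phi|\le j^{1/4}$,
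$$\|\phi-\theta\|^2_{V(N)}\le4\eta j+k|\phi-\theta|^2/\epsilon\le5\eta j.\tag{16}$$
The same quadratic form is at most $10\eta j$ for every count vector with profile $\sigma_j$. Regard $\phi$ and $\sigma_j$ as fixed, and apply Lemma 7 with $q=1/2$ to the event that a run of $\pi$ has this profile. We obtain
$$p_j(\sigma_j,\theta)\ge p_j(\sigma_j,\phi)^2e^{-10\eta j}\ge e^{-11\eta j}>t_j^{-a_0}.$$

Hence some count vector with profile $\sigma_j$ satisfies the conclusions of Lemma 2(a). It is at most $2N$, so $N(x^*)\ge t_j/4$ and $F(N,\theta_0)\ge j/4$. By (16) and (F3),
$$|\phi-\theta|^2\le20\eta(1+2|\theta_0|)^2,\qquad\langle x^*,\phi-\theta\rangle^2\le20\eta je^{-j}.$$
For small $\eta$ and large $j$, this gives $\phi\in\mathcal K_j(\theta)$. ∎

### A.4 Proof of Proposition 3

Generate three objects independently: an infinite run of the baseline, the audit rewards, and an infinite run of the explorer. Algorithm 1 only decides the order in which they are revealed, using what it has already seen. This therefore reproduces the law of the interaction.

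**Choice of parameters.** Every extreme point of the convex hull of $\mathcal X$ is uniquely optimal for some parameter. By consistency, $\pi$ plays it with positive probability under that parameter by some common time $n_0$. The laws of the first $n_0$ rounds are mutually absolutely continuous and depend continuously on $\theta$. So these probabilities are at least some $p>0$ on $\{|\theta|\le L\}$. The largest gap is attained at an extreme point, and thus
$$R_{n_0}(\pi,\theta)\ge p\bar\Delta_\theta\qquad\text{for }|\theta|\le L.\tag{17}$$

Take $\delta=\epsilon p/5$, and take $j_0\ge L^4$ with $t_{j_0}\ge n_0$. By (11) and (15), the quantity
$$\mathcal E(\theta)=2k\sum_{i\ge1}(i+1)^2\,\mathbb P_\theta(\theta\notin D_i)+2k\sum_{j\ge j_0}j^2\,\mathbb P_\theta(\theta\notin C_j)$$
is finite for every $\theta$. Choose $K$ so large that $\mathcal E(\theta)\le\delta$ for all $|\theta|\le L$.

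**Part (a).** By time $n$, the local time of the baseline is at most $n$. The baseline and its audit therefore contribute at most $(1+\epsilon)R_n(\pi,\theta)$. Exploitation contributes at most $4\delta\bar\Delta_\theta$.

It remains to bound the pilot and main samples. Let $i^*=\sup\{i:G_i(\theta)\le B_n(\theta)\}$, which is deterministic. Stages up to $i^*$ contribute at most $B_n(\theta)$.

Suppose that the last stage $I$ begun by time $n$ exceeds $i^*$. The set that cleared it cannot contain $\theta$. So either $\theta\notin D_{I-1}$, or $\theta\notin C_j$ for some $j\ge I$. All pilot and main samples then cost at most $2kI^2\bar\Delta_\theta$, so this case contributes at most $\mathcal E(\theta)\bar\Delta_\theta$. Altogether,
$$R_n(\pi',\theta)\le(1+\epsilon)R_n(\pi,\theta)+B_n(\theta)+\big(4\delta+\mathcal E(\theta)\big)\bar\Delta_\theta.$$
For $|\theta|\le L$ and $n>t_{j_0}$, the last term is at most $\epsilon R_n(\pi,\theta)$ by (17). For $n\le t_{j_0}$, the two policies coincide.

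**Part (b).** Take $\gamma,r$ from (4). Shrinking $r$ preserves (4). By Lemma 8(b), we may therefore assume that $G_i(\phi)\le(1+\gamma)c^*i$ for all large $i$ and all $\phi$ within $r$ of $\theta$.

Let $j$ be large. Suppose that the event of Lemma 9 holds at $j$, and that the event of Lemma 8(c) holds at every $i\ge j$. We claim that block $j+1$ is never run. Consider any decision made after block $j$ and before block $j+1$.

- If $i<j$, then $t\ge t_j$, and every $\phi\in C_j$ satisfies $G_{i+1}(\phi)\le G_j(\phi)\le B_t(\phi)$ by (4). So $C_j$ clears.
- If $i\ge j$, then either $D_i$ is empty, or $t\ge T_i\ge e^{(1-\gamma)i}$ and $D_i\subset\mathcal K_i(\theta)$. In both cases $D_i$ clears.

This proves the claim. Since the explorer is independent of $\mathcal B$,
$$\mathbb P_\theta(\text{block }j+1\text{ is run}\mid\mathcal B)\le e^{-aj}+\sum_{i\ge j}e^{-ai}=O(e^{-aj}).\tag{18}$$
The regret of that block is at most $(1+\epsilon)\Delta_\theta(N_{t_{j+1}})$. This bound is $\mathcal B$-measurable and has expectation at most $e^{o(j)}$, locally. Summing over $j$ shows that all blocks together contribute $O(1)$.

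Now apply Lemma 8(b) with an arbitrary $\gamma'\in(0,1)$, and let $i_n=\lceil\log n/(1-\gamma')\rceil$. For $i\ge i_n$, stage $i+1$ affects the first $n$ rounds only if $T_i<n\le e^{(1-\gamma')i}$. Hence, locally,
$$R_n(\pi',\theta)\le G_{i_n}(\theta)+2k\bar\Delta_\theta\sum_{i\ge i_n}(i+1)^2e^{-a\sqrt i}+O(1)\le\frac{1+\gamma'}{1-\gamma'}\,c^*\log n+O(1).$$
Taking $\gamma'$ small gives the regret bound.

Finally, by (18), Lemma 8(b) and the Borel–Cantelli lemma, almost surely only finitely many blocks are run, and at most $(1+o(1))\log n$ stages begin by time $n$. These stages read $O(\log^2n)$ pilot and main samples. Since $S_i\le e^{bi}$, they read at most $n^{b+o(1)}$ exploitation rewards, and none if $b=0$. ∎
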